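\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbb E}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Fd}{\mathfrak F_d}
\newcommand{\tl}[1]{\langle #1\rangle}

\begin{document}
\title{A Sharp Sensor--Stability Tradeoff for Tensor Dynamical Sampling with DFT Eigenbases and Bounded Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $m\times p\times n$ tensor evolving under the t-product. Suppose that the Fourier-domain slices of the operator have the DFT eigenbasis and that its aggregated eigenspaces have dimension at most $d\ge2$. Chung, Huang and Wang showed that $O(d\log(mnp))$ random sensors per lateral slice give well-conditioned frames on all these eigenspaces. We ask how far this count can be reduced.

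We construct a unitary operator for which every placement of $S$ sensors amplifies noise by at least $c_d(mn)^{(d-1)/S}$, for every horizon and every reconstruction method. We then prove that the exponent is asymptotically exact. For every $\eta>0$, all $m,n$, and every prescribed operator in the class, a Bernoulli mask with $S\ge\mathrm{poly}(d/\eta)$ expected sensors has, with high probability, spatial amplification at most $C_{d,\eta}(mn)^{(d-1+\eta)/S}$ in a given lateral slice. Thus, for fixed $d$, the worst-case number of sensors needed for amplification $K$ is $(d-1+o(1))\log(mn)/\log K$, provided that $K\to\infty$ and $K=(mn)^{o(1)}$.

One mask attains the same exponent for all operators simultaneously if $mn$ has no small prime factor, and four times that exponent in general. In particular, for fixed sparsity, we determine the exponent of the lower restricted isometry constant of a random partial Fourier matrix of prime order when the number of rows is unbounded but sublogarithmic.
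\end{abstract}

\section{Introduction}

In dynamical sampling, a few fixed sensors observe an evolving field, and a long record replaces dense spatial coverage. Two modes with the same eigenvalue, however, look alike in time. Only the sensor positions can distinguish them, and the same positions must serve every eigenvalue. The number of eigenvalues can therefore limit the accuracy of recovery even when all multiplicities are small.

We study this effect for the t-product system
\begin{equation}\label{eq:system}
\Xcal_t=\Acal^t*\Xcal,\qquad
\Acal\in\C^{m\times m\times n},\quad \Xcal\in\C^{m\times p\times n},
\end{equation}
observed on a fixed set $\Omega\subseteq[m]\times[p]\times[n]$ at times $0,\ldots,T-1$. Let $\Lambda$ be the set of eigenvalues of the Fourier-domain slices of $\Acal$, and let $d$ bound their multiplicities, summed over the slices. Chung, Huang and Wang \cite{CHW} reduce recovery for $T\ge|\Lambda|$ to the positivity of Gram matrices $G^j_\lambda$, one for each eigenvalue and lateral slice. In their benchmark model, every slice has the DFT eigenbasis. There, Bernoulli sampling at a rate $\alpha$ with
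\begin{equation}\label{eq:CHW}
\alpha mn\ge12\,d\log\frac{dp|\Lambda|}{\varepsilon}
\end{equation}
gives $\lambda_{\min}(G^j_\lambda)\ge\alpha/2$ for all $j,\lambda$ with probability at least $1-\varepsilon$ \cite[Theorem 4.2 and Example 4.3]{CHW}. Their necessary condition asks for only $\max_\lambda d_\lambda$ sensors, where $d_\lambda$ is the aggregated multiplicity. For bounded $d$, the gap is between a constant number of sensors and a number that grows with the grid.

Our results describe this gap in three steps. First, we build one operator that is badly conditioned for every small mask. It shows that the term $d\log|\Lambda|$ in \eqref{eq:CHW} is necessary for the Gram bound, even if the sensors are placed optimally. Second, we show that below \eqref{eq:CHW} the conditioning deteriorates gradually, and that for fixed $d$ random masks asymptotically attain the exponent in our lower bound. Third, we obtain a guarantee for all operators in the model at once.

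\subsection{Related work}

\noindent\textbf{Dynamical sampling.}
Frame criteria for exact recovery are given in \cite{ACMT}. Dynamical sampling under the t-product of \cite{KM} was introduced in \cite{WCH} and developed in \cite{CHW}. Coherence-based guarantees for random space--time samples appear in \cite{HNT}. For convolution operators, Tang \cite{Tang} relates masks that serve all operators of a given multiplicity to full spark Fourier submatrices; see also \cite{ACM,OSW}. These spark criteria concern injectivity and do not estimate the frame bounds.

\medskip\noindent\textbf{Conditioning of Fourier submatrices.}
For a group of order $N$, a random set of $O(d\log^2d\,\log N)$ rows of the Fourier matrix is a restricted isometry on $d$-sparse vectors \cite{HR,BDJR}. For a fixed number of consecutive rows of the DFT, the worst $d$ columns have smallest singular value of order $N^{-(d-1)}$, as in super-resolution \cite{DN}. Our results concern arbitrary or random rows in the range below $\log N$. We know of no earlier determination of the exponent in this range.

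\medskip\noindent\textbf{Sources of the methods.}
The lower bound combines Dirichlet's pigeonhole principle with finite differences, as used in super-resolution, and with Dirac combs, as in \cite{CRT}. Proposition~\ref{prop:perm} uses the link between sensor placement and hitting sets \cite{Ols} and the usual random construction of set systems with no small transversal \cite{Alon}. The upper bounds build on Nazarov's proof of the Tur\'an lemma \cite{Naz}, which removes one frequency at a time by differentiation. Passing from a finite group to a torus through its short relations is a standard device of quantitative equidistribution; see \cite{GT}. The main new step removes $r$ frequencies with one differentiation when the spectrum has $r$ free parameters. This exactly offsets the cost of a union bound over such spectra.

\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:lower} gives a lower bound on noise amplification in the DFT model that holds for all masks.
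\item Proposition~\ref{prop:perm} shows that, for suitable sizes and row-permuted DFT eigenbases, even uniqueness requires order $d\log n$ sensors.
\item Theorem~\ref{thm:fixed} and Corollary~\ref{cor:count} show that, for fixed $d$ and all grid sizes, the exponent in Theorem~\ref{thm:lower} is asymptotically optimal.
\item Theorem~\ref{thm:universal} gives one mask for the whole DFT model with multiplicity at most $d$. Its exponent is asymptotically optimal when $mn$ has no small prime factor, and within a factor of four otherwise.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} defines the amplification factor. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:upper} states the random sampling guarantees. The proofs follow the conclusion.

\section{Preliminaries and notation}\label{sec:prelim}

Logarithms are natural. Table~\ref{tab:notation} lists the main symbols.

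\begin{table}[ht]
\centering\small
\caption{Main notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\G$, $N$ & The group $\Z_m\times\Z_n$ and its order $mn$\\
$\widehat\G$, $\E_x$ & Its characters, and the average over $x\in\G$\\
$\Gamma_\lambda$, $d_\lambda$ & The characters with eigenvalue $\lambda$, and their number\\
$\Fd$ & Operators with DFT eigenbasis and all $d_\lambda\le d$\\
$\Omega_j$, $S$ & The mask in lateral slice $j$, and its cardinality\\
$\alpha$, $\nu$ & The Bernoulli rate, and the expected cardinality $\alpha N$\\
$\kappa(\Acal,\Omega_j)$ & The spatial amplification factor \eqref{eq:kappa}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Aggregated eigenspaces in the DFT model}

Regard a lateral slice of $\Xcal$ as a function on $\G$, with indices starting at zero, and put $\omega_n=e^{2\pi\sqrt{-1}/n}$. The t-product acts separately on each lateral slice. It maps the function $(i,k)\mapsto u(i)\omega_n^{sk}$ to $(i,k)\mapsto(\widehat A_su)(i)\omega_n^{sk}$, where $\widehat A_s$ is the $s$th Fourier-domain slice of $\Acal$.

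Let $\Fd$ consist of the operators for which every $\widehat A_s$ is diagonalized by the unitary DFT matrix $F_m$ and every aggregated multiplicity is at most $d$. These are the circular convolutions on $\G$ with multiplicities at most $d$. The eigenspace of $\lambda$ is spanned by a set $\Gamma_\lambda$ of characters. Every partition of $\widehat\G$ into sets of size at most $d$ occurs in this way. The Gram matrices of \cite{CHW} are given by
\begin{equation}\label{eq:gram}
c^*G_\lambda^jc=\frac1N\sum_{x\in\Omega_j}\Big|\sum_{\chi\in\Gamma_\lambda}c_\chi\chi(x)\Big|^2 .
\end{equation}

\subsection{The spatial amplification factor}

The diagonal entries of $G^j_\lambda$ equal $S/N$. For $S\ge1$ we therefore set
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\Acal,\Omega_j):=\left(\frac{S/N}{\min_\lambda\lambda_{\min}(G_\lambda^j)}\right)^{1/2}\in[1,\infty].
\end{equation}
Let $\mathbf O_j$ map the initial lateral slice to its $ST$ samples, and let $\mathsf V_T(\Lambda)=(\lambda^t)_{0\le t<T,\,\lambda\in\Lambda}$. If all $|\lambda|\le1$, then
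\begin{equation}\label{eq:meaning}
\frac{\sigma_{\min}(\mathsf V_T(\Lambda))}{\kappa}\sqrt{\frac SN}
\le\sigma_{\min}(\mathbf O_j)\le\frac{\sqrt T}{\kappa}\sqrt{\frac SN},
\end{equation}
where $\sigma_{\min}(M)=\min_{\|u\|_2=1}\|Mu\|_2$. The left inequality follows by applying the Vandermonde matrix at each sensor, as in \cite[Proposition 5.1]{CHW}. The right one follows by testing on an eigenvector that attains the minimum in \eqref{eq:kappa}.

A state and its negative are indistinguishable when its samples are smaller than the noise. Hence, under noise of norm $\sigma$, every reconstruction method has worst-case error at least $\sigma\kappa\sqrt{N/(ST)}$. No choice of horizon removes the factor $\kappa$.

\section{Deterministic lower bounds}\label{sec:lower}

In the next theorem, the operator is fixed first. The mask may depend on it in any way.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $Q:=\lfloor N/(8d^3)\rfloor\ge2$. There is an operator $\Acal\in\Fd$, whose distinct eigenvalues are the $|\Lambda|$th roots of unity, such that every mask $\Omega_j$ with $S\ge1$ sensors satisfies
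\begin{equation}\label{eq:lower1}
\kappa(\Acal,\Omega_j)\ge 9^{-(d-1)}Q^{(d-1)/S}.
\end{equation}
If $d$ is even and $d/2$ divides $N$, then also
\begin{equation}\label{eq:lower2}
\kappa(\Acal,\Omega_j)\ge\tfrac19\,Q^{d/(2S)}.
\end{equation}
\end{theorem}

For this operator, $\mathsf V_T(\Lambda)$ has condition number one whenever $|\Lambda|$ divides $T$. The instability is thus entirely spatial.

The constant in \eqref{eq:lower2} is independent of $d$, which permits a direct comparison with \eqref{eq:CHW}. Assume the divisibility condition, and suppose that $\min_\lambda\lambda_{\min}(G_\lambda^j)\ge\alpha/2$ with probability greater than $1/2$. By Markov's inequality, some successful mask has $S\le2\alpha N$, and so $\kappa\le2$. Then \eqref{eq:lower2} gives
\[
\alpha m n\ge S/2\ge\frac d{12}\log Q .
\]
For large $N$ and $d\le N^{1/4}$, the right side has order $d\log(d|\Lambda|)$. In this range, and for fixed $p$ and $\varepsilon<1/2$, the rate \eqref{eq:CHW} is optimal for the Gram bound up to a constant factor.

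The general guarantee in \cite{CHW} sees the eigenvectors only through an incoherence parameter $\mu_\lambda$ and a population bound $\gamma_{\lambda,\min}$. Both equal one for any unitary eigenbasis whose entries have modulus $m^{-1/2}$. At that level of generality, the logarithm is needed even for uniqueness.

\begin{proposition}\label{prop:perm}
Let $d\ge2$ divide $m$, and assume $d\log n\le m$ and $d\log m\log n\le\sqrt n$. There is a unitary t-product operator with all $d_\lambda=d$, each of whose slices is diagonalized by a row permutation of $F_m$, such that unique recovery at any horizon requires $|\Omega_j|>\frac d6\log n$ for every $j$.
\end{proposition}

An improvement of \eqref{eq:CHW} must therefore use more than $d_\lambda$, $\mu_\lambda$ and $\gamma_{\lambda,\min}$. The next section uses the arithmetic of characters.

\section{Random sampling below the logarithmic rate}\label{sec:upper}

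Select each sensor independently with probability $\alpha$, and write $\nu=\alpha N$. For $d\ge2$ and $0<\eta\le1$, put
\[
B:=(100d/\eta)^{17}.
\]
This number does not depend on the size of the tensor.

\subsection{A prescribed operator}

\begin{theorem}\label{thm:fixed}
Let $m,n,p$ be arbitrary, let $\Acal\in\Fd$, and assume $\nu\ge B$. With probability at least $1-pe^{-\nu/B}$,
\[
\lambda_{\min}(G_\lambda^j)\ge e^{-B}\alpha\,N^{-2(d-1+\eta)/\nu}
\qquad\text{for all }j\in[p],\ \lambda\in\Lambda.
\]
\end{theorem}

For fixed $p$ and $d$, a number of sensors independent of the grid thus brings the amplification below any prescribed positive power of $N$, up to a constant. Combining the theorem with \eqref{eq:lower1} determines the leading constant of the tradeoff.

\begin{corollary}\label{cor:count}
Let $S_d(m,n;K)$ be the least $S$ such that every $\Acal\in\Fd$ admits a mask $\Omega_j$ with at most $S$ sensors and $\kappa(\Acal,\Omega_j)\le K$. Fix $d\ge2$. If $K\to\infty$ and $\log K=o(\log(mn))$, then
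\[
S_d(m,n;K)=(d-1+o(1))\frac{\log(mn)}{\log K}.
\]
\end{corollary}

In this regime, optimizing the sensor positions gives no first-order gain over Bernoulli sampling in the worst case.

\subsection{One mask for all operators}

An operator has at most $N$ eigenspaces. A mask chosen without knowledge of the operator must handle about $N^{d-1}$ frequency sets, up to translation. A union bound over these would multiply the exponent by $d-1$. The next theorem avoids that loss.

\begin{theorem}\label{thm:universal}
Assume $\nu\ge B$. Let $\vartheta=d-1$ if $mn$ has no prime factor below $e^B$, and let $\vartheta=4(d-1)$ otherwise. With probability at least $1-pe^{-\nu/B}$,
\[
\lambda_{\min}(G_\lambda^j)\ge e^{-B}\alpha\,N^{-2(\vartheta+\eta)/\nu}
\]
simultaneously for all $\Acal\in\Fd$, all $j\in[p]$, and all eigenvalues $\lambda$ of $\Acal$.
\end{theorem}

To restate this for Fourier matrices, let $\beta_d$ be the least singular value among all $d$-column submatrices of $S^{-1/2}(\chi(x))_{x\in\Omega_j,\chi\in\widehat\G}$. Fix $d\ge2$, let $N$ be prime, and let $\nu\to\infty$ with $\nu=o(\log N)$. Theorems~\ref{thm:lower} and~\ref{thm:universal} give
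\[
\beta_d=N^{-(d-1+o(1))/S}
\]
with probability tending to one. No other choice of $S$ rows has a smaller leading exponent.

\section{Conclusion}

In the DFT model, the factor $\log|\Lambda|$ in \eqref{eq:CHW} is the price of bounded noise amplification. For bounded multiplicity, accepting a large amplification $K=N^{o(1)}$ reduces the sensor count to asymptotically $(d-1)\log N/\log K$, and in the worst case no further.

The upper bounds are asymptotic statements. The constant $B$ is far too large for numerical use, and we do not determine the tradeoff when $d$ is comparable to the number of sensors. They also leave the temporal factor in \eqref{eq:meaning} unchanged. We do not know whether the factor four in Theorem~\ref{thm:universal} can be removed.

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:lower}}

Given $Q$ characters and $S'\ge1$ points, two of the characters have a quotient $\xi$ with
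\begin{equation}\label{eq:pigeon}
|1-\xi(x)|\le4\pi Q^{-1/S'}\quad\text{at all these points.}
\end{equation}
Indeed, divide the circle into $A=\lceil Q^{1/S'}\rceil-1\ge Q^{1/S'}/2$ equal arcs, and note that $A^{S'}<Q$.

Identify $\widehat\G$ with $\Z_m\times\Z_n$. Let $\Dcal=\{0,\ldots,dQ-1\}\times\{0\}$ if $dQ\le m$, and let $\Dcal=\Z_m\times\{0,\ldots,\lceil dQ/m\rceil-1\}$ otherwise. Then $|\Dcal|\ge dQ$, and the set $\Xi$ of quotients of elements of $\Dcal$ has size at most $4dQ$.

For each nontrivial $\xi\in\Xi$, list the set $\{1,\xi,\ldots,\xi^{d-1}\}$. If $h=d/2$ is an integer dividing $N$, fix a subgroup $R\le\widehat\G$ of order $h$, and also list $R\cup\xi R$ for each $\xi\in\Xi\setminus R$. There are at most $8dQ$ listed sets, each of size at most $d$.

Multiply these sets, one at a time, by characters so that they become disjoint. This is possible because fewer than $8dQ\cdot d\cdot d\le N$ multipliers are forbidden at each step. Complete the partition of $\widehat\G$ with singletons, and assign distinct $|\Lambda|$th roots of unity to its classes. This defines $\Acal$. Multiplication by a character preserves moduli, so \eqref{eq:gram} gives
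\begin{equation}\label{eq:test}
\kappa^2\ge\frac{S\,\E_x|f|^2}{\sum_{x\in\Omega_j}|f(x)|^2}
\end{equation}
for every nonzero $f$ with frequencies in a listed set.

Choose a nontrivial $\xi\in\Xi$ satisfying \eqref{eq:pigeon} on $\Omega_j$, and take $f=(1-\xi)^{d-1}$. Since $\E_x|1-\xi|^2=2$, Jensen's inequality gives $\E_x|f|^2\ge2^{d-1}$. Now \eqref{eq:test} and $4\pi/\sqrt2<9$ prove \eqref{eq:lower1}.

For \eqref{eq:lower2}, the annihilator $R^\perp$ has $h$ cosets. One of them, say $C$, contains at most $S/h$ sensors, and $\mathbf 1_C$ has frequencies in $R$. If $C$ contains no sensor, then $\kappa=\infty$. Otherwise, apply \eqref{eq:pigeon} on $\Omega_j\cap C$ to $Q$ elements of $\Dcal$ lying in distinct cosets of $R$. This gives $\xi\in\Xi\setminus R$. For $f=\mathbf 1_C(1-\xi)$,
\[
\E_x|f|^2=\frac2h,\qquad
\sum_{x\in\Omega_j}|f(x)|^2\le\frac Sh\big(4\pi Q^{-h/S}\big)^2 ,
\]
and \eqref{eq:test} finishes the proof. \qed

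\subsection{Proof of Proposition~\ref{prop:perm}}

Let $t=\lfloor\frac d6\log n\rfloor\le m/6$. A uniformly random subset of $\Z_m$ of size $m/d$ misses a given $t$-element set with probability
\[
\prod_{l=0}^{t-1}\Big(1-\frac{m/d}{m-l}\Big)\ge\Big(1-\frac6{5d}\Big)^t\ge e^{-3t/d}\ge n^{-1/2}.
\]
Choose $n$ such subsets $C_s$ independently. The probability that some $t$-element set meets all of them is at most $m^te^{-\sqrt n}<1$. Fix a choice for which none does.

Let $\Pi_s$ be a permutation taking the multiples of $d$ in $\Z_m$ onto $C_s$. Give slice $s$ the eigenbasis $\Pi_sF_m$. To column $b$ assign a unimodular eigenvalue that depends injectively on the pair $(b\bmod (m/d),s)$. Then every $d_\lambda$ equals $d$.

The columns with $b\equiv0\pmod{m/d}$ sum to a nonzero multiple of $\mathbf 1_{C_s}$. Hence $(i,k)\mapsto\mathbf 1_{C_s}(i)\omega_n^{sk}$ is an eigenvector. If $|\Omega_j|\le t$, the first coordinates of the sensors miss some $C_s$, and this eigenvector is never observed. \qed

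\subsection{Removing several frequencies at once}

From now on, set $\delta=\eta/(100d)$. Thus $d\delta\le1/100$ and $B=\delta^{-17}$. For $g=\sum_\chi c_\chi\chi$, write $\|g\|_*=\max_\chi|c_\chi|$. We call $g$ a \emph{bounded polynomial on $\Gamma$} if its frequencies lie in $\Gamma$ and $\|g\|_*\le1$.

Fix a \emph{level} $L\ge\delta^{-9}$, and define
\[
\tl g:=\log\max\{|g|,e^{-L}\},\qquad H:=\lceil e^{5L}\rceil .
\]
Let $\Gamma\subseteq\widehat\G$ with $|\Gamma|\le d$. A \emph{relation} is a vector $v\in\Z^\Gamma$ with $\sum_\chi v_\chi=0$ and $\prod_\chi\chi^{v_\chi}=1$. Let $\Rcal$ be the lattice generated by the relations with $\|v\|_\infty\le H$, and let $\Theta=\Rcal^\perp\subseteq\mathbb R^\Gamma$. This is a rational subspace containing the constant vectors.

Place $\chi$ and $\chi'$ in the same \emph{cell} if $\theta_\chi=\theta_{\chi'}$ for every $\theta\in\Theta$. The \emph{rank} of a nonempty $\Gamma'\subseteq\Gamma$ is
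\[
r(\Gamma'):=\dim\{\theta|_{\Gamma'}:\theta\in\Theta\}-1 .
\]
It is zero exactly when $\Gamma'$ lies in one cell. Cells and ranks depend on $\Gamma$ and $L$. The first lemma shows that the rank counts free parameters.

\begin{lemma}\label{lem:count}
The quotient of two characters in one cell has order at most $e^{6dL}$. Moreover, up to multiplication by a character, at most $N^re^{14d^3L}$ sets occur as a subset of rank $r$ of some $\Gamma$ with $|\Gamma|\le d$.
\end{lemma}

\begin{proof}
Let $r(\Gamma')=r$. Choose $\chi_0,\ldots,\chi_r\in\Gamma'$ whose coordinate functionals on $\Theta$ are independent. Adjoin to $e_{\chi_0},\ldots,e_{\chi_r}$ a basis of the real span of $\Rcal$, chosen among the generators. The resulting integer vectors are independent, have entries bounded by $H$, and span every $e_\chi$ with $\chi\in\Gamma'$.

Cramer's rule gives integers $q\ge1$ and $a_0,\ldots,a_r$, all of modulus at most $(dH)^d\le X:=e^{6dL}$, with $qe_\chi-\sum_ia_ie_{\chi_i}\in\Rcal$. Thus $q=\sum_i a_i$ and
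\[
(\chi\bar\chi_0)^q=\prod_{i=1}^r(\chi_i\bar\chi_0)^{a_i}.
\]
For $r=0$, any element can serve as $\chi_0$, which proves the first assertion.

For the second, there are at most $N^r$ choices of the quotients $\chi_i\bar\chi_0$. A character of $\G$ has at most $q^2$ roots of degree $q$. For each choice, the elements of $\bar\chi_0\Gamma'$ therefore lie in a list of size at most $X(3X)^rX^2\le e^{14d^2L}$. There are at most $d$ such elements.
\end{proof}

For $\theta\in\Theta$, put $g^\theta=\sum_\chi\theta_\chi c_\chi\chi$. Suppose that $g$ is a bounded polynomial on $\Gamma'$, that $\theta$ is rational, and that $|\theta_\chi|\le1$ on $\Gamma'$. We then call
\[
\psi:=\log d+\big(\tl{g^\theta}-\tl g\big)_+
\]
a \emph{loss function of rank} $r(\Gamma')$.

\begin{lemma}\label{lem:moment}
Every loss function satisfies $\E_xe^{(1-\delta)\psi}\le5d/\delta$.
\end{lemma}

\begin{proof}
Let $\mathbb T$ be the unit circle. Regard $g$ and $g^\theta$ as linear forms on $\mathbb T^\Gamma$, so that $g(z)=\sum c_\chi z_\chi$, and put
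\[
F=\exp\big((1-\delta)(\tl{g^\theta}-\tl g)_+\big).
\]
Let $Z=(\zeta\chi(x))_{\chi\in\Gamma}$, where $x\in\G$ and $\zeta\in\mathbb T$ are independent and uniform. Since $F$ ignores a common phase, it suffices to show that $\E F(Z)\le5/\delta$.

We first pass to the compact group $Y=\{z\in\mathbb T^\Gamma:z^v=1\text{ for all }v\in\Rcal\}$ with its Haar probability measure. If $\|v\|_\infty\le H$, then both $\E Z^v$ and $\int_Yz^v$ equal $\mathbf 1_{\{v\in\Rcal\}}$. The function $F$ is $2de^{2L}$-Lipschitz for the $\ell^1$ distance. The Fej\'er kernel $K_H$ satisfies $\int|1-\zeta|^2K_H(\zeta)=2/(H+1)$. Convolving with it in each variable therefore changes $F$ by at most
\[
2de^{2L}\cdot d\sqrt{2/H}\le3d^2e^{-L/2}\le\tfrac12 .
\]
It follows that
\begin{equation}\label{eq:transfer}
\E F(Z)\le1+\int_YF .
\end{equation}

Let $q$ be a common denominator of $\theta$. The maps $z\mapsto(z_\chi\zeta^{q\theta_\chi})_\chi$, $\zeta\in\mathbb T$, preserve $Y$ and its measure. It is therefore enough to bound the average of $F$ on each orbit. Fix $z\in Y$, and consider the polynomial
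\[
P(\zeta)=\sum_{\chi\in\Gamma'}c_\chi z_\chi\zeta^{q\theta_\chi+q},\qquad \deg P\le2q .
\]
If $P=0$, then $g$ and $g^\theta$ vanish on the orbit, and $F=1$ there. Otherwise, almost everywhere on the orbit,
\[
F\le1+|g^\theta/g|^{1-\delta},\qquad
|g^\theta/g|=\frac1q\Big|\frac{\zeta P'(\zeta)}{P(\zeta)}-q\Big| .
\]
Let $a$ run over the roots of $P$ with multiplicity, and let $n_+$ count those with $|a|>1$. On $\mathbb T$,
\[
\frac{\zeta P'(\zeta)}{P(\zeta)}=n_++F_1(\bar\zeta)-F_2(\zeta),\qquad
F_1(u)=\sum_{|a|\le1}\frac1{1-au},\quad
F_2(u)=\sum_{|a|>1}\frac1{1-u/a}.
\]
Each $F_i$ is either zero or holomorphic with positive real part in the unit disc, and $F_i(0)\le2q$. We use Kolmogorov's classical argument. In the disc, $\sin(\pi\delta/2)\,|F_i|^{1-\delta}\le\operatorname{Re}(F_i^{1-\delta})$. The mean value property and Fatou's lemma then give $\int_{\mathbb T}|F_i|^{1-\delta}\le(2q)^{1-\delta}/\delta$.

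Since $|n_+-q|\le q$ and $t\mapsto t^{1-\delta}$ is subadditive, the orbit average of $F$ is at most $2+4/\delta$. By \eqref{eq:transfer}, $\E F(Z)\le3+4/\delta\le5/\delta$.
\end{proof}

The next lemma is the key step. It isolates one cell by loss functions whose ranks add up to the number of cells removed.

\begin{lemma}\label{lem:eliminate}
Let $g$ be a bounded polynomial on a union of $J\ge2$ cells, and let $g_l$ be its component on one of them. There are loss functions $\psi_1,\ldots,\psi_u$, of ranks $r_1,\ldots,r_u\ge1$, such that
\[
r_1+\cdots+r_u=J-1,\qquad
\big(\tl{g_l}-\tl g\big)_+\le\psi_1+\cdots+\psi_u .
\]
\end{lemma}

\begin{proof}
Fix $\chi_0$ in the cell of $g_l$. Let $\Gamma'$ be any union of at least two cells that contains $\chi_0$, and put $r=r(\Gamma')\ge1$. The space
\[
\{\theta|_{\Gamma'}:\theta\in\Theta,\ \theta_{\chi_0}=0\}
\]
has dimension $r$. Write a rational basis as the columns of a matrix, and choose rows $\chi_1,\ldots,\chi_r$ whose minor has maximal modulus. By Cramer's rule, there are rational $\theta^{(1)},\ldots,\theta^{(r)}\in\Theta$ with
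\[
\theta^{(a)}_{\chi_0}=0,\qquad
\theta^{(a)}_{\chi_b}=\mathbf 1_{\{a=b\}},\qquad
|\theta^{(a)}_\chi|\le1\quad(\chi\in\Gamma').
\]
In particular, $\chi_0,\ldots,\chi_r$ lie in distinct cells. Set $\theta=d^{-1}(\mathbf 1-\sum_a\theta^{(a)})$. Then $|\theta_\chi|\le(r+1)/d\le1$ on $\Gamma'$. Also, $\theta$ equals $1/d$ on the cell of $\chi_0$ and vanishes on the cells of $\chi_1,\ldots,\chi_r$.

Replace $g$ by $g^\theta$, delete those $r$ cells from $\Gamma'$, and repeat until one cell remains. After $u$ steps the polynomial is $d^{-u}g_l$, and the ranks sum to $J-1$. The inequality follows by telescoping, because $\tl{g_l}\le\tl{d^{-u}g_l}+u\log d$.
\end{proof}

\subsection{Uniform estimates on a Bernoulli mask}

We work with one lateral slice and write $\Omega$ for its mask. Throughout, $\nu\ge\delta^{-17}$.

\begin{lemma}\label{lem:deviation}
Let $\Phi$ be a family of nonnegative functions on $\G$, each with $\E_xe^{(1-\delta)\phi}\le\delta^{-3}$. Suppose that $\Phi$ splits into at most $e^E$ classes of diameter at most one in the supremum norm. For $z>0$, with probability at least $1-e^{-z}$,
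\[
\sum_{x\in\Omega}\phi(x)\le(1+2\delta)\big(z+E+3\delta^{-3}\nu\big)\qquad\text{for all }\phi\in\Phi .
\]
\end{lemma}

\begin{proof}
For a representative $\phi_0$ of a class, independence gives
\[
\E\exp\Big((1-\delta)\sum_{x\in\Omega}(\phi_0(x)+1)\Big)
\le\prod_{x\in\G}\big(1+3\alpha e^{(1-\delta)\phi_0(x)}\big)\le e^{3\delta^{-3}\nu}.
\]
Apply Markov's inequality and a union bound, and use $(1-\delta)^{-1}\le1+2\delta$.
\end{proof}

\begin{proposition}\label{prop:budget}
Fix a level $L\ge\delta^{-9}$. Below, $g$ is a bounded polynomial on a union of $J$ cells of $\Gamma$, where $|\Gamma|\le d$, and $g_1,\ldots,g_J$ are its components.
\begin{enumerate}[label={\rm(\alph*)}]
\item Fix $\Gamma$ and $z>0$. With probability at least $1-e^{-z}$, every such $g$ satisfies
\[
\sum_{x\in\Omega}\max_l\big(\tl{g_l}-\tl g\big)_+(x)\le(J-1)\big[(1+2\delta)z+\delta^5L\nu\big].
\]
\item With probability at least $1-de^{-\nu}$, every $\Gamma$, every such $g$, and every $l$ satisfy
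\[
\sum_{x\in\Omega}\big(\tl{g_l}-\tl g\big)_+(x)\le(J-1)\big[(1+2\delta)\log N+\delta^5L\nu\big].
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The case $J=1$ is trivial. Partition the unit disc into at most $e^{3L}$ pieces of diameter at most $e^{-L}/(2d)$. Moving each coefficient of $g$ within its piece changes $\tl g$ by at most $1/2$.

(a) Consider the functions $\phi=(J-1)^{-1}\max_l(\tl{g_l}-\tl g)_+$. For each $l$, Lemma~\ref{lem:eliminate} has $u\le J-1$, so convexity gives
\[
\exp\Big(\frac{1-\delta}{J-1}\big(\tl{g_l}-\tl g\big)_+\Big)\le\frac1u\sum_{t=1}^ue^{(1-\delta)\psi_t}.
\]
Summing over $l$ and using Lemma~\ref{lem:moment}, we get $\E_xe^{(1-\delta)\phi}\le5d^2/\delta\le\delta^{-3}$. Classify the functions $\phi$ by the union of cells and by the pieces containing the coefficients. Lemma~\ref{lem:deviation} then applies with $E=4dL$. Finally, $2(4dL+3\delta^{-3}\nu)\le\delta^5L\nu$.

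(b) Fix $1\le r<d$, and consider all loss functions of rank $r$, from all sets $\Gamma$. Multiplying $g$ and $g^\theta$ by a character does not change $\psi$. Classify the loss functions by the set $\Gamma'$, up to such a multiplication, and by the pieces containing the coefficients of $g$ and $g^\theta$. By Lemma~\ref{lem:count}, we may take
\[
E=r\log N+14d^3L+6dL\le r\log N+16d^3L .
\]
Apply Lemma~\ref{lem:deviation} with $z=\nu$, and note that $2(\nu+16d^3L+3\delta^{-3}\nu)\le\delta^5L\nu$. With probability at least $1-e^{-\nu}$, every loss function of rank $r$ satisfies
\[
\sum_{x\in\Omega}\psi(x)\le r\big[(1+2\delta)\log N+\delta^5L\nu\big].
\]
Take a union bound over $r$ and apply Lemma~\ref{lem:eliminate}.
\end{proof}

It remains to control a single cell, whose polynomial may vanish on entire cosets. Let $M(g)$ be the largest order of a quotient of two frequencies of $g$, and put $M_0=\exp(\delta^{-13})<e^B$. For an integer $b\ge1$, set $b^*=1$ if $N$ has no prime factor at most $M_0$, and $b^*=b$ otherwise.

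\begin{lemma}\label{lem:cell}
With probability at least $1-2e^{-24\delta^3\nu}$, every $g$ with exactly $b$ frequencies, $1\le b\le d$, satisfies
\begin{equation}\label{eq:cell}
|g(x)|\ge\|g\|_*\max\{M(g),M_0\}^{-b\delta^4}
\end{equation}
at no fewer than $(1-3\delta)\nu/b^*$ points of $\Omega$.
\end{lemma}

\begin{proof}
We may assume that $\|g\|_*=1$ and that the trivial character is a frequency. At most $M^3$ characters have order at most $M$. Hence at most $M^{3d}$ frequency sets have $M(g)\le M$. We prove that \eqref{eq:cell} holds at no fewer than
\begin{equation}\label{eq:induct}
(1-2\delta)\nu/b^*-b\delta^3\nu
\end{equation}
points. This suffices, since $b\delta^3\le\delta/d$.

\emph{Small orders.} Suppose that $M(g)\le M_0$, so that $b^*=b$. From $\E_x|g|^2\ge1$ and $|g|^2\le b\,\E_x|g|^2$, the set $\{|g|\ge\delta\}$ has density at least $(1-\delta^2)/b$. By the Chernoff bound, it contains at least $(1-2\delta)\nu/b$ sensors, except with probability at most $e^{-\delta^2\nu/(4d)}\le e^{-25\delta^3\nu}$.

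For each frequency set, choose at most $\delta^{-4d}$ such polynomials that approximate all the others uniformly within $\delta/2$. The total number chosen is at most $M_0^{3d}\delta^{-4d}\le e^{\delta^3\nu}$. Thus, outside an event of probability $e^{-24\delta^3\nu}$, every $g$ with $M(g)\le M_0$ has $|g|\ge\delta/2\ge M_0^{-\delta^4}$ at the required number of points.

\emph{Large orders.} For each integer $M>M_0$, set
\[
w=\delta^4\log M\ge\delta^{-9},\qquad L=dw,\qquad z=(3d+2)\log M+\nu .
\]
Apply Proposition~\ref{prop:budget}(a) to every frequency set with $M(g)=M$. The total failure probability is at most $\sum_{M>M_0}M^{-2}e^{-\nu}\le e^{-\nu}$.

Assume that all these events hold, and induct on $b$. Let $M(g)=M>M_0$. Quotients within a cell have order at most $e^{6dL}=M^{6d^2\delta^4}<M$, so there are at least two cells. A component $g_1$ with $\|g_1\|_*=1$ therefore has fewer than $b$ frequencies. By induction, $|g_1|\ge e^{-(b-1)w}$ at no fewer than $(1-2\delta)\nu/b^*-(b-1)\delta^3\nu$ sensors.

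If \eqref{eq:cell} fails at one of these sensors, then $|g|<e^{-bw}$ there. Since $L\ge bw$, this gives $\tl{g_1}-\tl g\ge w$. By Proposition~\ref{prop:budget}(a), the number of such sensors is at most
\[
\frac{d(2z+\delta^5L\nu)}w=2d(3d+2)\delta^{-4}+\frac{2d\nu}w+d^2\delta^5\nu\le\delta^3\nu .
\]
This proves \eqref{eq:induct}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:universal}}

For Theorem~\ref{thm:fixed}, put $\vartheta=d-1$. In both cases, set
\begin{equation}\label{eq:level}
z=\log N+\nu,\qquad
L=\delta^{-12}+(1+8\delta)\frac{\vartheta z}\nu,\qquad
\ell=\frac{(1+2\delta)z}{(1-4\delta)\nu}.
\end{equation}
Assume that $|\Omega|\le2\nu$ and that the conclusion of Lemma~\ref{lem:cell} holds. For Theorem~\ref{thm:fixed}, assume also that Proposition~\ref{prop:budget}(a) holds for each of the at most $N$ sets $\Gamma_\lambda$. For Theorem~\ref{thm:universal}, assume Proposition~\ref{prop:budget}(b) instead. The total failure probability is at most
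\[
e^{-\nu/3}+2e^{-24\delta^3\nu}+de^{-\nu}\le e^{-\nu/B}.
\]

Let $f$ be a polynomial on one of the relevant sets $\Gamma$, with $\|f\|_*=1$. We claim that
\begin{equation}\label{eq:claim}
|f|\ge e^{-L}\quad\text{at no fewer than }\delta\nu/d\text{ points of }\Omega .
\end{equation}
Suppose not. List the nonzero cell components $f_1,\ldots,f_J$ in decreasing order of $\|f_l\|_*$. Let $b_l$ be the number of frequencies of $f_l$, and define
\[
v_l=\min\{L,-\log\|f_l\|_*\},\qquad v_{J+1}=L,\qquad \bar b_l=\min_{i\le l}b_i .
\]
Then $0=v_1\le\cdots\le v_{J+1}=L$ and $\sum_{l\ge2}b_l\le d-1$.

Lemma~\ref{lem:count} gives $M(f_l)\le e^{6dL}$, and $\max\{e^{6dL},M_0\}^{d\delta^4}\le e^{\delta^2L}$. By Lemma~\ref{lem:cell} and the failure of \eqref{eq:claim}, there are sets $E_l\subseteq\Omega$ with
\[
|E_l|\ge(1-4\delta)\nu/b_l^*,
\]
on which $|f|<e^{-L}$ and $\tl{f_l}\ge-v_l-\delta^2L$.

For $1\le a\le J$, let $h_a=f_1+\cdots+f_a$. Wherever $|f|<e^{-L}$, we have $|h_a|\le2de^{-v_{a+1}}$. Since $\log(2d)\le\delta^2L$,
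\begin{equation}\label{eq:gap}
\tl{f_l}-\tl{h_a}\ge v_{a+1}-v_l-2\delta^2L\quad\text{on }E_l,\qquad l\le a .
\end{equation}
In each of three cases we deduce that
\begin{equation}\label{eq:contra}
L\le\vartheta\ell+\delta L .
\end{equation}

\emph{A prescribed operator.} Put $\Delta_l=v_{l+1}-v_l$. At each point of $E_1\cup\cdots\cup E_a$, use \eqref{eq:gap} with the first $l$ for which the point lies in $E_l$. Summing gives
\[
\sum_{x\in\Omega}\max_{l\le a}\big(\tl{f_l}-\tl{h_a}\big)_+(x)
\ge\sum_{l\le a}\Delta_l\,|E_1\cup\cdots\cup E_l|-4\delta^2L\nu .
\]
The union in the $l$th term has at least $(1-4\delta)\nu/\bar b_l$ points. Proposition~\ref{prop:budget}(a), applied to $h_a$, therefore yields
\[
W_a:=\sum_{l\le a}\frac{\Delta_l}{\bar b_l}\le(a-1)\ell+5\delta^2L .
\]
Set $\bar b_{J+1}=0$. The sequence $\bar b_a$ is nonincreasing, so summation by parts gives
\[
L=\sum_{a=1}^J(\bar b_a-\bar b_{a+1})W_a
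\le\ell\sum_{a=2}^J\bar b_a+5d\delta^2L\le(d-1)\ell+\delta L .
\]

\emph{All operators, no small prime factor.} Sum \eqref{eq:gap} over $E_l$ and apply Proposition~\ref{prop:budget}(b) to $h_a$. For arbitrary $N$, this gives
\begin{equation}\label{eq:single}
v_{a+1}-v_l\le b_l^*(a-1)\ell+3\delta^2L,\qquad l\le a .
\end{equation}
If $N$ has no prime factor below $e^B$, then $b_1^*=1$. Taking $l=1$ and $a=J$ proves \eqref{eq:contra}.

\emph{All operators, arbitrary $N$.} Because $v_l$ is nondecreasing and $b_l^*\le b_l$, inequality \eqref{eq:single} also holds with $\bar b_l$ in place of $b_l^*$. Apply it for $l=1,2,4,\ldots$, $l\le J$, with $a=\min\{2l-1,J\}$. The left sides sum to $L$. For $l=1$ the factor $a-1$ vanishes, and for $l\ge2$,
\[
\bar b_l(a-1)\le2l\,\bar b_l\le4\sum_{l/2<i\le l}b_i .
\]
These index ranges are disjoint and exclude $i=1$. Hence $L\le4(d-1)\ell+3d\delta^2L$, which implies \eqref{eq:contra}.

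In all cases, \eqref{eq:contra} gives
\[
L\le\frac{1+2\delta}{(1-\delta)(1-4\delta)}\,\frac{\vartheta z}\nu\le(1+8\delta)\frac{\vartheta z}\nu ,
\]
contrary to \eqref{eq:level}. This proves \eqref{eq:claim}.

The coefficient vector of $f$ has squared norm at most $d$. By \eqref{eq:gram} and \eqref{eq:claim},
\[
\lambda_{\min}(G_\lambda^j)\ge\alpha\,\delta d^{-2}e^{-2L}.
\]
Since $8\delta\vartheta\le\eta$, we have $L\le\delta^{-12}+4d+(\vartheta+\eta)\nu^{-1}\log N$. Also $\delta d^{-2}\exp(-2\delta^{-12}-8d)\ge e^{-B}$. A union bound over the $p$ lateral slices completes both proofs. \qed

\subsection{Proof of Corollary~\ref{cor:count}}

By \eqref{eq:lower1},
\[
S_d(m,n;K)\ge\frac{(d-1)\log Q}{\log K+(d-1)\log9}=(d-1-o(1))\frac{\log N}{\log K}.
\]
For the upper bound, fix $\eta\in(0,1]$ and take $\nu=(d-1+2\eta)\log N/\log K$. Then $\nu\to\infty$, and eventually $\nu\le N$. Apply Theorem~\ref{thm:fixed} with $p=1$, together with the Chernoff bound for the size of the mask. For all sufficiently large $\nu$ and $K$, every $\Acal\in\Fd$ has a mask with $S\le(1+\eta)\nu$ and
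\[
\kappa\le\sqrt2\,e^{B/2}K^{(d-1+\eta)/(d-1+2\eta)}\le K .
\]
Let $\eta\to0$. \qed

\end{document}
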